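# A Carleman-Type Convergence Criterion for a Safeguarded Optimal Hybrid Conjugate Gradient Method for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact optimal hybrid conjugate gradient (OHCG) method of Sabi'u et al. uses a nonmonotone line search whose positive tolerances \(\xi_k\) are only required to be summable. This article asks whether the tolerances can be too small. They can, because the secant vector of the method subtracts values of two different approximate gradients. We add a test on the sign of the secant curvature and assume a bounded level set, a locally Lipschitz Jacobian and a merit function that is strongly convex near the level set. The method then converges globally whenever \(\sum\xi_k^{1/k}=\infty\). This condition is also necessary for convergence on all such problems, provided that \(\xi_{k+1}/\xi_k\) is eventually monotone and the parameters lie in a range containing the published experimental values. The counterexamples never activate the test, so they also disprove the original convergence theorem for both choices of the convex parameter. Without the test, the first choice fails on a scalar cubic with geometric tolerances. The main tool is a Zoutendijk-type theorem that holds for arbitrary conjugate gradient parameters and needs no descent condition.

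**Keywords:** approximate gradient; hybrid CG; symmetric system; nonmonotone line search; Carleman's inequality

**MSC:** 90C30; 65H10; 65K05

## 1. Introduction

We study the system
\[
F(x)=0,\qquad x\in\mathbb R^n, \tag{1}
\]
where \(F\) is continuously differentiable and has a symmetric Jacobian \(J\). Put \(f=\frac12\|F\|^2\) and \(g=\nabla f=JF\). Li and Fukushima [2] used the symmetry to estimate \(g\) by
\[
h(x,\gamma)=\frac{F(x+\gamma F(x))-F(x)}{\gamma}. \tag{2}
\]
A conjugate gradient (CG) method built on (2) has the form
\[
x_{k+1}=x_k+\gamma_kd_k,\quad d_0=-h_0,\quad d_{k+1}=-h_{k+1}+\beta_{k+1}d_k,\quad h_k=h(x_k,\gamma_{k-1}). \tag{3}
\]
Thus, the increment in (2) is the latest available step size, as in [2] and [1, Equation (43)]. The step \(\gamma_k\) is the largest of \(1,\rho,\rho^2,\dots\) that satisfies
\[
f(x_k+\gamma d_k)-f(x_k)\le-\tau_1\|\gamma F(x_k)\|^2-\tau_2\|\gamma d_k\|^2+\xi_kf(x_k), \tag{4}
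\]
where \(\xi_k>0\) and \(\xi:=\sum\xi_k<\infty\). Since \(\xi_k>0\), such a step exists even when \(d_k\) points uphill.

Let \(s_k=x_{k+1}-x_k\) and \(y_k=h_{k+1}-h_k\). The Dai–Liao (DL) parameter [3], with the choices of Babaie-Kafaki and Ghanbari [4], is
\[
\beta^{\rm DL}_{k+1}=\frac{h_{k+1}^T(y_k-t_ks_k)}{d_k^Ty_k},\qquad
t_k=t_k^1=\frac{\|y_k\|}{\|s_k\|}\quad\text{or}\quad t_k=t_k^1+\frac{s_k^Ty_k}{\|s_k\|^2}. \tag{5}
\]
Their optimal extension [5] of the Polak–Ribière–Polyak (PRP) parameter is
\[
\beta^{\rm PRP}_{k+1}=\frac{h_{k+1}^Ty_k}{\|h_k\|^2}\pm\frac{d_k^Ty_k}{\|d_k\|^2}\,\frac{h_{k+1}^Td_k}{\|h_k\|^2}. \tag{6}
\]
The plus sign is used in [1], and our results hold for either sign. The OHCG method [1] takes a convex combination of (5) and (6), in the manner of Andrei's hybrids [6].

Earlier CG methods for (1) include the modified Fletcher–Reeves method of Li and Wang [7], the three-term method of Zhou and Chen [8], and the inexact PRP method of Zhou and Shen [9]. Evaluation bounds for other solvers are given in [10,11]. In unconstrained optimization, Dai et al. [12] proved that \(\sum\|d_k\|^{-2}=\infty\) forces convergence of a CG method, assuming descent directions and strong Wolfe steps. Counterexamples with exact gradients go back to Powell [13], and recent ones appear in [14]. None of these results applies to OHCG, which guarantees no descent and divides by the unprotected quantity \(d_k^Ty_k\).

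The analysis in [1] treats \(y_k\) as an increment of one strongly monotone field. However,
\[
y_k=h(x_{k+1},\gamma_k)-h(x_k,\gamma_{k-1})
\]
involves two fields. An uphill step has length of order \(\xi_k\). If the tolerances fall quickly, the change of field outweighs the change of point. This leads to the following question: **how fast may the tolerances decrease?** We have not found it in the literature, where the standing requirement is summability.

We answer it for the method with a sign test on \(d_k^Ty_k\). Under Assumptions 1 and 2 below, the method converges if \(\sum\xi_k^{1/k}=\infty\) (Theorem 2). For \(t_k=t^1_k\) and \(\tau_1\le\tau_2\le10^{-2}\), it can fail whenever \(\sum\xi_{k+1}/\xi_k<\infty\) (Theorem 3). The two conditions are complementary when the ratios are eventually monotone. For example, \(\xi_k=1/k!\) is safe, whereas \(\xi_k=(k!)^{-p}\) is unsafe for every \(p>1\). The same two series appear in the Denjoy–Carleman theorem on quasi-analytic classes [18].

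Section 2 rewrites the hybrid parameter and states the algorithm. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The Optimal Hybrid CG Method as a Median

The hybrid parameter is \((1-\omega)\beta^{\rm DL}_{k+1}+\omega\beta^{\rm PRP}_{k+1}\). In [1], the weight \(\omega\) is obtained from one of two equations and is then clipped to \([0,1]\). For \(\nu\in\{0,1\}\), define
\[
\beta^{\nu}_{k+1}=\frac{h_{k+1}^T(y_k-\nu s_k)}{d_k^Ty_k}. \tag{7}
\]

### 2.1. The First Choice

The first equation, [1, Equation (23)], is \(y_k^Td_{k+1}=-s_k^Th_{k+1}\). It holds exactly when the CG parameter is (7) with \(\nu=1\), which is Perry's parameter [15].

### 2.2. The Second Choice

The second equation is \(y_k^Td_{k+1}=0\). It gives (7) with \(\nu=0\), which is the Hestenes–Stiefel parameter.

In both cases, clipping \(\omega\) projects \(\beta^\nu_{k+1}\) onto the interval between (5) and (6). Hence, OHCG is the iteration (3)–(4) with
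\[
\beta_{k+1}=\operatorname{median}\{\beta^{\rm DL}_{k+1},\ \beta^{\rm PRP}_{k+1},\ \beta^{\nu}_{k+1}\}. \tag{8}
\]
The following algorithm adds a curvature test, in the spirit of the cautious update of [16]. The test needs no evaluation of \(F\), and for \(\eta=0\) it only checks a sign.

**Algorithm 1** (safeguarded OHCG).

- **Step 0:** Choose \(x_0\), \(\gamma_{-1}\in(0,1]\), \(\rho,\tau_1,\tau_2\in(0,1)\), \(\eta\in[0,1)\), \(\nu\in\{0,1\}\), and a positive summable sequence \(\{\xi_k\}\). Set \(d_0=-h_0\) and \(k=0\).
- **Step 1:** If \(F(x_k)=0\), stop.
- **Step 2:** Find \(\gamma_k\) from (4), and compute \(x_{k+1}\) and \(h_{k+1}\).
- **Step 3:** If \(d_k=0\) or \(h_k=0\), set \(\beta_{k+1}=0\). Otherwise, use (8) if \(d_k^Ty_k>\eta\|d_k\|\|y_k\|\), and use (6) if not.
- **Step 4:** Compute \(d_{k+1}\) from (3), increase \(k\) by one, and return to Step 1.

## 3. Global Convergence

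Let \(\chi=\{x: f(x)\le e^{\xi}f(x_0)\}\).

**Assumption 1.** The set \(\chi\) is bounded, and \(J\) is symmetric and locally Lipschitz on \(\mathbb R^n\).

**Assumption 2.** There are \(\mu>0\) and an open set \(W\supset\chi\) such that
\[
(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2
\]
whenever the segment \([x,x']\) lies in \(W\).

In [1], the Jacobian of \(h\) is assumed to be bounded, symmetric and uniformly positive definite near \(\chi\). If this holds uniformly in \(\gamma\), then Assumption 2 follows by letting \(\gamma\to0\).

We consider infinite runs and write \(g_k=g(x_k)\) and \(u_k=d_k/\|d_k\|\). The letter \(C\) denotes positive constants independent of \(k\). A run *stalls* if \(\liminf\|g_k\|>0\). In Lemmas 1 and 2 and Theorem 1, the parameters \(\beta_k\) in (3) are arbitrary real numbers.

**Lemma 1.** *Under Assumption 1, the iterates lie in \(\chi\), the sequence \(f(x_k)\) converges, and*
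\[
\sum_k\left(\|s_k\|^2+\gamma_k^2\|F(x_k)\|^2+|g_k^Ts_k|\right)<\infty, \tag{9}
\]
\[
\|h_k-g_k\|\le C\gamma_{k-1},\qquad \|y_k\|\le C(\|s_k\|+\gamma_k+\gamma_{k-1}). \tag{10}
\]

**Proof.** By (4), \(f(x_{k+1})\le(1+\xi_k)f(x_k)\). Hence, \(x_k\in\chi\) and the increases of \(f\) are summable. As \(f\ge0\), we obtain \(\sum|f(x_{k+1})-f(x_k)|<\infty\). Summing (4) bounds the first two terms of (9). Since \(g\) is Lipschitz on bounded sets,
\[
|f(x_{k+1})-f(x_k)-g_k^Ts_k|\le C\|s_k\|^2,
\]
which bounds the third. Finally, (10) follows from \(h(x,\gamma)=\int_0^1J(x+l\gamma F(x))F(x)\,dl\). ∎

**Lemma 2.** *Let Assumption 1 hold, and suppose that the run stalls. Then \(\gamma_k,s_k,y_k\to0\). Moreover, for all large \(k\), we have \(d_k\ne0\) and*
\[
g_k^Ts_k\ge\rho\,\xi_kf(x_k)-C(\|s_k\|^2+\gamma_k^2), \tag{11}
\]
\[
g_k^Td_k\ge-C(\|s_k\|\|d_k\|+\gamma_k). \tag{12}
\]

**Proof.** Since \(J\) is bounded on \(\chi\), the norm \(\|F(x_k)\|\) stays away from zero. The limits follow from (9) and (10). For large \(k\), the trial step \(\gamma_k/\rho\) is therefore rejected. Expanding \(f\) in the violated inequality (4) gives (11), and division by \(\gamma_k\) gives (12). If \(d_k=0\), then \(d_{k+1}=-h_{k+1}=-g_{k+1}+o(1)\), which contradicts (12) for large \(k\). ∎

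The next theorem is a counterpart of the result of [12] with neither a descent condition nor a Wolfe condition.

**Theorem 1.** *Let Assumption 1 hold, and suppose that a run of (3)–(4) stalls. Put \(c_k=g_k^Tu_k/\|g_k\|\). Then at least one of the following holds, with sums taken over large \(k\):*

1. *\(|c_k|\to1\);*
2. *\(\sum\|d_k\|^{-2}<\infty\), and also \(\sum\|d_k\|^{-1}<\infty\) if \(\sum\|s_k\|<\infty\).*

**Proof.** Let \(\|g_k\|\ge\alpha>0\) for large \(k\), and suppose that the first alternative fails. Choose \(\theta<\theta'<1\) such that \(c_k^2\le\theta\) infinitely often, and set \(\kappa=\alpha(1-\theta')/2\). The number \(c_k^+=g_{k+1}^Tu_k/\|g_{k+1}\|\) satisfies
\[
|c_k^+-c_k|\le C\|s_k\|,\qquad (c_k^+)^2\le c_k^2+C(|g_k^Ts_k|+\|s_k\|^2). \tag{13}
\]

Suppose that \(k\) is large and \((c_k^+)^2\le\theta'\). The vector \(v=g_{k+1}/\|g_{k+1}\|-c_k^+u_k\) is orthogonal to \(d_k\). Hence, whatever the value of \(\beta_{k+1}\),
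\[
v^Td_{k+1}=-v^Th_{k+1}\le-\|g_{k+1}\|\bigl(1-(c_k^+)^2\bigr)+C\gamma_k\le-\kappa .
\]
Also, \(v^Td_{k+1}\ge\|d_{k+1}\|(c_{k+1}-|c_k^+|)\). Therefore,
\[
c_{k+1}+\frac{\kappa}{\|d_{k+1}\|}\le|c_k^+|. \tag{14}
\]
In particular, \(\|d_{k+1}\|\ge\kappa/2\), and so (12) gives
\[
c_{k+1}\ge-C\|s_{k+1}\|. \tag{15}
\]
If \(c_{k+1}\ge0\), we square (14). If \(c_{k+1}<0\), we square \(\kappa/\|d_{k+1}\|\le|c_k^+|+|c_{k+1}|\) and use (15). In both cases,
\[
c_{k+1}^2+\frac{\kappa^2}{2\|d_{k+1}\|^2}\le(c_k^+)^2+C\|s_{k+1}\|^2. \tag{16}
\]

By (9), the error terms in (16) and in the second inequality of (13) are summable. Start from a large index at which \(c_k^2\le\theta\) and the remaining errors total less than \(\theta'-\theta\). By induction, \((c_k^+)^2\le\theta'\) at every later index. Summing (16) now gives \(\sum\|d_k\|^{-2}<\infty\). Finally, (13)–(15) imply
\[
|c_{k+1}|+\frac{\kappa}{\|d_{k+1}\|}\le|c_k|+C(\|s_k\|+\|s_{k+1}\|),
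\]
and summation proves the last assertion. ∎

We also use Carleman's inequality [17, Theorem 334], which states that positive numbers \(a_k\) satisfy
\[
\sum_{k\ge1}(a_1\cdots a_k)^{1/k}\le e\sum_{k\ge1}a_k. \tag{17}
\]

**Theorem 2.** *Let Assumption 1 hold, and apply Algorithm 1 with either \(\nu\) and either \(t_k\). Suppose that*

- *(a) \(\eta>0\); or*
- *(b) \(\eta=0\), Assumption 2 holds, and \(\sum_{k\ge1}\xi_k^{1/k}=\infty\).*

*Then \(\liminf\|g_k\|=0\). If \(J\) is also nonsingular on \(\chi\), then \(F(x_k)\to0\).*

**Proof.** Suppose that \(\|g_k\|\ge\alpha>0\) for large \(k\). By (6) and Lemma 2, \(\beta_{k+1}^{\rm PRP}\to0\). Whenever (8) is used, we have \(u_k^Ty_k>0\) and
\[
\|y_k\|\le t_k\|s_k\|\le2\|y_k\|. \tag{18}
\]

We first exclude the alternative \(|c_k|\to1\). In that case, \(h_{k+1}=\pi_ku_k+o(1)\), where \(\pi_k=h_{k+1}^Tu_k\) and \(\pi_k^2\ge\alpha^2/2\) for large \(k\). Whenever (8) is used, (18) gives
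\[
\beta^{\rm DL}_{k+1}h_{k+1}^Td_k\le\pi_k^2-\frac{\|y_k\|}{u_k^Ty_k}\bigl(\pi_k^2-o(1)\bigr)\le o(1).
\]
The parameter \(\beta_{k+1}\) either equals (6) or lies between (5) and (6). Hence,
\[
h_{k+1}^Td_{k+1}\le-\alpha^2/2+o(\|d_k\|).
\]
On the other hand, (10), (12) and \(|c_{k+1}|\to1\) give
\[
h_{k+1}^Td_{k+1}\ge\tfrac{\alpha}{2}\|d_{k+1}\|-o(1).
\]
Thus, \(\|d_{k+1}\|\le\|d_k\|-\alpha/2\) for all large \(k\), which is impossible. The second alternative of Theorem 1 must hold, and in particular \(\|d_k\|\to\infty\).

**CASE (a).** Whenever (8) is used, \(|\beta^{\rm DL}_{k+1}|\|d_k\|\le3\|h_{k+1}\|/\eta\). Hence, \(\|d_{k+1}\|\le C+o(\|d_k\|)\). The directions are then bounded, which is a contradiction.

**CASE (b).** For large \(k\), the segment \([x_k,x_{k+1}]\) lies in \(W\). By (10),
\[
u_k^Ty_k\ge\mu\|s_k\|-C(\gamma_k+\gamma_{k-1}).
\]
Take \(C_0\) large, and suppose that \(\|s_k\|\ge C_0(\gamma_k+\gamma_{k-1})\). Then \(u_k^Ty_k\ge\mu\|s_k\|/2\) and \(\|y_k\|\le C\|s_k\|\). Consequently, (8) is used, and both \(|\beta^{\rm DL}_{k+1}|\) and \(|\beta^\nu_{k+1}|\) are at most \(C/\|d_k\|\). A median of three numbers lies between any two of them, so \(\|d_{k+1}\|\le C\). This can happen only finitely often.

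Therefore, \(\|s_k\|<C_0(\gamma_k+\gamma_{k-1})\) for all large \(k\). As \(\gamma_k=\|s_k\|/\|d_k\|=o(\|s_k\|)\), we obtain
\[
\|s_k\|\le a_k\|s_{k-1}\|,\qquad a_k=\frac{2C_0}{\|d_{k-1}\|}\to0 .
\]
Hence, \(\sum\|s_k\|<\infty\), and Theorem 1 gives \(\sum a_k<\infty\). Moreover, (11) gives \(\xi_k\le C\|s_k\|\). After redefining finitely many \(a_j\), we have \(\xi_k\le a_1\cdots a_k\) for all large \(k\). By (17), \(\sum\xi_k^{1/k}<\infty\), which is a contradiction.

The last assertion follows from \(g=JF\), the compactness of \(\chi\), and the convergence of \(f(x_k)\). ∎

**Remark 1.** In case (b), the sign test serves only to exclude \(|c_k|\to1\). Thus, under Assumptions 1 and 2 and \(\sum\xi_k^{1/k}=\infty\), a well-defined run of the original method can stall only if \(|c_k|\to1\) and \(s_k^Ty_k<0\) infinitely often.

## 4. Test Problems

This section shows that both alternatives of Theorem 1 occur for the original method, which always uses (8). The runs are analyzed in exact arithmetic, with \(t_k=t_k^1\). Both problems satisfy the assumptions of [1] uniformly in \(\gamma\in(0,1]\), so each contradicts [1, Theorem 1].

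**Problem 1.** Let
\[
F(x)=\frac{x+x^3}{100},\qquad x_0\in[0.99,1.01],\qquad \xi_k=0.006\,(0.3)^k,\qquad \nu=1 .
\]
Use the values \(\rho=0.3\), \(\tau_1=\tau_2=10^{-4}\) and \(\gamma_{-1}=0.01\) from the experiments in [1].

For any scalar \(F\), with \(z=x+\gamma F(x)\), we have
\[
\partial_xh(x,\gamma)=\frac{F'(z)-F'(x)}{\gamma}+F'(z)F'(x). \tag{19}
\]
Here \(|z|\ge|x|\), so \(\partial_xh\ge10^{-4}\) everywhere.

**Proposition 1.** *On Problem 1, OHCG produces \(\gamma_k=(0.3)^k\) for \(k\ge0\) and \(d_k=+h_k\) for \(k\ge1\). It converges to a point at which \(F>0.019\).*

**Proof.** We have \(h=F\cdot(1+3x^2+3\gamma xF+\gamma^2F^2)/100\). For \(x\in[0.98,1.02]\) and \(\gamma\in[0,1]\), this gives
\[
0.0192<F<0.0209,\qquad 7.4\cdot10^{-4}<h<8.8\cdot10^{-4},
\]
\[
0<\partial_xh<3.1\cdot10^{-3},\qquad 1.05\cdot10^{-5}<\partial_\gamma h<1.4\cdot10^{-5}.
\]
We argue by induction. The asserted steps have total length below \(0.002\), so the iterates stay in this interval.

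At a trial point, \(F(x_k\pm\gamma h_k)=F(x_k)(1\pm\gamma B)\) with \(1.4\cdot10^{-3}<B<1.8\cdot10^{-3}\). Thus, (4) reads
\[
(1\pm\gamma B)^2-1+2\cdot10^{-4}\gamma^2\bigl(1+h_k^2/F(x_k)^2\bigr)\le\xi_k .
\]
For \(k=0\), the sign is minus and \(\gamma_0=1\) is accepted. For \(k\ge1\), the left side lies between \(0.0028\gamma\) and \(0.0039\gamma\), which gives \(\gamma_k=(0.3)^k\).

The change of point contributes less than \(3\cdot10^{-6}\gamma_k\) in absolute value to \(y_k\). The change \(\gamma_k-\gamma_{k-1}\) of the increment equals \(0.99\) for \(k=0\) and \(-\frac73\gamma_k\) for \(k\ge1\). It therefore determines the sign of \(y_k\), and we obtain
\[
s_ky_k<0,\qquad |y_k|<4\cdot10^{-5}\gamma_k<|s_k|/10 .
\]
The DL parameter now gives the direction \(h_{k+1}\). Perry's parameter gives \(-h_{k+1}s_k/y_k>10h_{k+1}\). The PRP parameter gives a negative direction, since \(|\beta^{\rm PRP}_{k+1}d_k|<0.11h_{k+1}\). The median of the three directions is \(h_{k+1}\). ∎

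In Problem 1, \(\sum\xi_k^{1/k}=\infty\). Hence, the sign test cannot be deleted from Theorem 2(b).

**Problem 2.** This is the separable system \(F(x)=(F^{(1)}(x^{(1)}),F^{(2)}(x^{(2)}))\) constructed in the next theorem. As in [13], the function is fitted to the desired run.

**Theorem 3.** *Let \(\rho\in(0,1)\), \(\gamma_{-1}\in(0,1]\), \(0<\tau_1\le\tau_2\le10^{-2}\), \(t_k=t_k^1\) and \(\nu\in\{0,1\}\). Suppose that \(\sum\xi_{k+1}/\xi_k<\infty\). Then there are a separable \(C^2\) map \(F:\mathbb R^2\to\mathbb R^2\) and a point \(x_0\) with the following properties.*

1. *\(F(0)=0\), and \(J\) is bounded and uniformly positive definite. The Jacobian of \(h(\cdot,\gamma)\) is diagonal, uniformly positive definite, and bounded on bounded sets, uniformly in \(\gamma\in(0,1]\).*
2. *The OHCG run satisfies \(s_k^Ty_k>0\) for every \(k\) and converges to a point at which \(g\ne0\).*

*In particular, this is also a run of Algorithm 1 with \(\eta=0\).*

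**Proof.** Put \(\lambda=3\tau_2/2\le0.015\) and \(H=\operatorname{diag}(\lambda,L)\). We begin with \(F(x)=H^{1/2}x\), for which \(h(x,\gamma)=g(x)=Hx\). We modify \(F\) as the run proceeds, without changing any value already used. Write
\[
Hx_k=(p_k,q_k),\qquad z_k=x_k+\gamma_{k-1}F(x_k).
\]
Three large numbers \(L\), \(b\) and \(K\) are chosen, in this order.

**Step 1: waiting for small tolerances.** Suppose that \(p_0>0\), \(q_0\ne0\) and
\[
|q_k|\le4p_k/L\qquad(0\le k\le K). \tag{20}
\]
We claim that, for \(L\) large independently of \(K\), all \(k\le K\) satisfy
\[
\gamma_k=1,\qquad d_k=-(a_kp_k,\,a_k'q_k),\qquad a_k,a_k'\in[0.9,1.1]. \tag{21}
\]
The direction \(d_0\) has this form. If \(d_k\) has it, then
\[
\begin{aligned}
&f(x_k+d_k)-f(x_k)+\tau_1\|F(x_k)\|^2+\tau_2\|d_k\|^2\\
&\qquad=p_k^2\left(-a_k+(\lambda/2+\tau_2)a_k^2+\tau_1/\lambda+O(1/L)\right)<0,
\end{aligned}
\]
because \(\tau_1/\lambda\le2/3\). Hence, \(\gamma_k=1\) and
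\[
p_{k+1}=(1-\lambda a_k)p_k,\qquad q_{k+1}=(1-La_k')q_k. \tag{22}
\]
If \(k<K\), then (20) shows that both \(u_k\) and \(y_k/\|y_k\|\) equal \((-1,0)+O(1/L)\). Thus, \(\beta^{\rm DL}_{k+1}=O(1/L)\) and \(|\beta^{\rm PRP}_{k+1}|\le2.2\lambda+O(1/L)\). It follows that \(|\beta_{k+1}|\le0.04\), and \(d_{k+1}\) has the form (21). This proves the claim. For \(k<K\), we also have \(s_k^Ty_k=s_k^THs_k>0\).

Fix \(p_0=1\), and give \(q_0\) the sign \((-1)^K\). Condition (20) holds for small \(|q_0|\) and fails for large \(|q_0|\). While it holds, the iterates depend continuously on \(q_0\), and \(|q_k|/p_k\) increases strictly with \(k\). Hence, some \(q_0\) satisfies (20) with \(q_K=4p_K/L\).

The run is homogeneous in \(x_0\), so we rescale it to have \(p_K=1\). With \(a=a_K\) and \(\delta=4a_K'/L\), we obtain
\[
d_K=-(a,\delta),\qquad p_{K+1}\in[0.98,1],\qquad Q:=-q_{K+1}\in[3,5].
\]
For \(k\le K\), the second coordinates of \(x_k\) and \(z_k\) have modulus at most \(4(1+\sqrt L)/L^2\le1/L\).

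**Step 2: turning uphill.** In this step, \(O(\cdot)\) refers to \(b\to\infty\) with \(L\) fixed, uniformly for large \(K\). Put \(N=K+2\).

We have \(x^{(2)}_{K+1}=-Q/L\) and \(z_{K+1}^{(2)}=-(1+\sqrt L)Q/L\). Add to \(F^{(2)}\) a smooth concave function \(\psi\) that vanishes on \([-2Q/L,\infty)\), is negative at \(z_{K+1}^{(2)}\), and has a compactly supported second derivative. Scale \(\psi\) so that \(h_{K+1}=(p_{K+1},-b)\).

Then \(y_K=(-\lambda a,-b-4/L)\) and \(d_K^Ty_K>0\). We find that \(\beta^\nu_{K+1}=b/\delta+O(1)\), while \(\beta^{\rm PRP}_{K+1}\) is positive and of order \(b^2\). Moreover, \(\beta^{\rm DL}_{K+1}<\beta^\nu_{K+1}\), because \(t_K>1\) and \(h_{K+1}^Ts_K>0\). Hence, the median is \(\beta^\nu_{K+1}\). Using \(y_K^Td_{K+1}=-\nu s_K^Th_{K+1}\) for the second component, we get
\[
d_{N-1}=\bigl(-Ab+O(1),\ B+O(1/b)\bigr),\qquad A=\frac a\delta,\quad B=\frac{\lambda a^2}{\delta}+\nu\delta .
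\]

Along this direction, \(\psi\) remains zero. In terms of \(\ell=\gamma|d^{(1)}_{N-1}|\), condition (4) becomes
\[
-\bigl(p_{N-1}+O(1/b)\bigr)\ell+\bigl(7\lambda/6+O(1/b)\bigr)\ell^2\le\xi_{N-1}f(x_{N-1}).
\]
For large \(b\) and \(K\), the step \(\gamma_{N-1}\) is therefore of exact order \(1/b\), and
\[
\Delta:=p_{N-1}-p_N\in[0.8\rho,\,0.87],\qquad p_N\in[0.1,1],\qquad q_N=-Q+O(1/b).
\]

Now let \(h_N=Hx_N+e\), where \(\|e\|\le1/b\). Then \(y_{N-1}=(-\Delta+O(1/b),\,b+O(1))\), so
\[
d_{N-1}^Ty_{N-1}=(A\Delta+B)b+O(1)>0 .
\]
Up to errors \(O(1/b)\),
\[
\beta_N^\nu=-\frac{Q}{A\Delta+B},\qquad \beta_N^{\rm DL}=-\frac{Q-p_N}{A\Delta+B},\qquad \beta_N^{\rm PRP}=0 .
\]
The median is \(\beta_N^{\rm DL}\). The resulting direction \(d_N(e)\) has a positive first component of exact order \(b\). Its second component is bounded and is at least \(p_N-O(1/b)\ge0.05\).

We have \(|F^{(1)}(x_N)|\le\lambda^{-1/2}\) and \(|F^{(2)}(x_N)|\le6L^{-1/2}\). Taking \(L\) large and then \(b\) large, we can ensure that
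\[
(1-\rho)|d_k^{(i)}|\ge3|F^{(i)}(x_N)|,\qquad i=1,2, \tag{23}
\]
for \(k=N-1\) and \(k=N\).

For \(k\ge N\), let \(U_k^i\) be the closed interval with center \(x_k^{(i)}\) and radius \(2\gamma_{k-1}|F^{(i)}(x_N)|\). Whenever (23) holds at an index \(k\), the \(i\)th coordinates of \(x_k\) and of the rejected trial points of that iteration lie outside \(U_{k+1}^i\). The intervals \(U_N^i\) have length \(O(1/b)\), so they also miss the coordinates of all the other earlier evaluation points. Likewise, \(U_N^2\) misses the support of \(\psi\).

**Step 3: staying uphill.** Fix \(L\) and \(b\). From now on, \(o(1)\) refers to \(K\to\infty\), uniformly in \(k\ge N\). Let \(u^\perp\) denote the clockwise rotation of \(u\) by a right angle. Put
\[
\bar g=Hx_N,\qquad \bar u=\frac{d_N(0)}{\|d_N(0)\|},\qquad \sigma=\frac{f(x_N)}{\bar g^T\bar u},\qquad E=\bar g^T(\bar u^\perp-\bar u).
\]
By Step 2, \(\bar g^T\bar u\ge0.09\) and \(1\le E\le6\). The number \(\sigma\) and both components of \(\bar u\) lie between positive constants independent of \(K\).

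Let \(r_k=\xi_{k+1}/\xi_k\). Since \(\sum r_k<\infty\), there is a positive summable sequence \(\varepsilon_k\) with
\[
(r_{k-1}+r_k+k^{-2})/\varepsilon_k\to0 .
\]
For \(k>N\), choose a power \(\Gamma_k\) of \(\rho\) such that
\[
D_k:=\sqrt\rho\,\sigma\xi_k/\Gamma_k\in[1/\varepsilon_k,\ 1/(\rho\varepsilon_k)).
\]
As \(\xi_k\) decreases faster than every power of \(1/k\), we have
\[
\sum_{k>N}D_k^{-1}=o(1),\qquad (r_{k-1}+r_k+\sqrt{\xi_{k-1}})D_k=o(1)\quad(k>N). \tag{24}
\]
Set \(Y_N=\sqrt{\xi_N}\) and \(Y_k=2\sigma\xi_k\) for \(k>N\). The intended secant vector is
\[
v_k(u)=Y_k\left(u^\perp+Eu/D_{k+1}\right).
\]

We maintain two statements by induction on \(k\ge N\).

- **(I)** The current \(F^{(i)}\) equals the original linear function on \(U_k^i\). No point at which \(F\) was evaluated before \(x_k\) has its \(i\)th coordinate in \(U_k^i\).
- **(II)** For every \(\|e\|\le(L+2)Y_k\), the value \(h_k=Hx_k+e\) gives \(s_{k-1}^Ty_{k-1}>0\). The resulting direction \(d_k(e)\) is continuous in \(e\), and its unit vector is \(u_k(e)=\bar u+o(1)\). If \(k>N\), then \(\|d_k(e)\|=(1+o(1))D_k\).

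Both hold for \(k=N\) by Step 2. Suppose that they hold at \(k\). Consider the map
\[
e\mapsto
\begin{cases}
-v_N(u_N(e)),&k=N,\\
\Gamma_kHd_k(e)-v_k(u_k(e)),&k>N.
\end{cases}
\]
It sends the ball in (II) continuously into itself. By Brouwer's theorem, it has a fixed point \(e_k\).

Add to each \(F^{(i)}\) a rescaled copy of a fixed smooth bump, supported in
\[
I_k^i=x_k^{(i)}+\gamma_{k-1}F^{(i)}(x_k)\,[\tfrac12,\tfrac32]\subset U_k^i
\]
and taking the value \(\gamma_{k-1}e_k^{(i)}\) at \(z_k^{(i)}\). By (I), no earlier value changes, and now \(h_k=Hx_k+e_k\).

The \(C^2\) norm of this bump is \(O(Y_k/\gamma_{k-1})\). Using the step sizes found below at the previous stage, this is \(O(\sqrt{\xi_N})\) for \(k=N\), \(O(r_N)\) for \(k=N+1\), and \(O(r_{k-1}D_{k-1})\) afterwards. These bounds are \(o(1)\), and they also tend to zero as \(k\to\infty\).

Since \(F^{(2)}\psi''\ge0\), the current \(f\) is convex. Its Hessian is bounded near \(x_N\), and its gradient at \(x_k\) is \(Hx_k=\bar g+o(1)\). Thus, the step lengths accepted by (4) form an interval \((0,\ell_k]\) with \(\ell_k=(1+o(1))\sigma\xi_k\). Consequently, \(\gamma_N\) has exact order \(\xi_N\). For \(k>N\),
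\[
\Gamma_k\|d_k\|=(1+o(1))\sqrt\rho\,\sigma\xi_k\in(\rho\ell_k,\ell_k],
\]
and hence \(\gamma_k=\Gamma_k\).

Both \(\gamma_k\) and \(\|s_k\|\) are \(O(\xi_k)=o(\gamma_{k-1})\), so \(U_{k+1}^i\subset U_k^i\setminus I_k^i\). Moreover, (23) holds for \(k>N\) by (II) and (24). This proves (I) at \(k+1\).

Next, let \(h_{k+1}=Hx_{k+1}+e\) with \(\|e\|\le(L+2)Y_{k+1}\). The fixed point equation and (24) give
\[
y_k=Hs_k-e_k+e=v_k(u_k)+o(Y_k/D_{k+1}).
\]
For \(k=N\), the term \(Hs_N=O(\xi_N)\) is included in the remainder. It follows that
\[
u_k^Ty_k=(1+o(1))\frac{EY_k}{D_{k+1}}>0,\qquad
h_{k+1}^T\bigl(y_k-\|y_k\|u_k\bigr)=(1+o(1))EY_k .
\]
Therefore, \(\beta^{\rm DL}_{k+1}\|d_k\|=(1+o(1))D_{k+1}\). We have \(\beta^\nu_{k+1}>\beta^{\rm DL}_{k+1}\), because \(\|y_k\|>\|s_k\|\) and \(h_{k+1}^Tu_k>0\). Also, \(\beta^{\rm PRP}_{k+1}\|d_k\|=O(Y_k\|d_k\|)=o(1)\). The median is thus \(\beta^{\rm DL}_{k+1}\), and
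\[
\|d_{k+1}(e)\|=(1+o(1))D_{k+1},\qquad \|u_{k+1}(e)-u_k\|=O(1/D_{k+1}).
\]
This proves (II) at \(k+1\). The estimates are uniform throughout the induction, because the total displacement is \(O(\sum_{k\ge N}\xi_k)=o(1)\) and the total rotation is \(O(\sum_{k>N}D_k^{-1})=o(1)\).

**Step 4: the limiting map.** The bumps in each component have disjoint supports, and their \(C^2\) norms tend to zero. Hence, the final map is \(C^2\). By (I), it generates the run constructed above. This run converges, and \(g_k=Hx_k=\bar g+o(1)\) stays away from zero.

It remains to check property 1. Clearly \(F(0)=0\). Since \(\psi'\) is bounded and nonnegative, \(J\) is bounded and uniformly positive definite. Now apply (19) to each component, noting that \(x\) lies between \(0\) and \(z\). The function \(\psi\) contributes a nonnegative amount to the difference quotient. The bumps contribute nothing unless \(x\) or \(z\) lies in \(U_N^i\). In that case, \(|F^{(i)}(x)|=O(1)\), so their contribution is \(o(1)\). The product term in (19) is at least \(\lambda-o(1)\). Thus, (19) is at least \(\lambda/2\) for large \(K\). It is bounded on bounded sets because \(F\) is \(C^2\). ∎

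**Corollary 1.** *Let \(\eta=0\), \(t_k=t_k^1\) and \(0<\tau_1\le\tau_2\le10^{-2}\). Let \(\{\xi_k\}\) be positive and summable, with \(\xi_{k+1}/\xi_k\) eventually monotone. For either \(\nu\), the following are equivalent:*

1. *Algorithm 1 stalls on no problem satisfying Assumptions 1 and 2;*
2. *\(\sum\xi_{k+1}/\xi_k=\infty\);*
3. *\(\sum\xi_k^{1/k}=\infty\).*

**Proof.** Theorem 3 shows that 1 implies 2, and Theorem 2 shows that 3 implies 1. Suppose that 2 holds. If the ratios \(r_k=\xi_{k+1}/\xi_k\) are eventually nondecreasing, then \(\liminf\xi_k^{1/k}>0\). Otherwise, they are nonincreasing and at most one from some index \(k_0\) on. Then \(\xi_k\ge\xi_{k_0}r_k^k\), so \(\xi_k^{1/k}\ge r_k/2\) for large \(k\). In both cases, 3 follows. ∎

## 5. Conclusions

Summability of the line search tolerances does not ensure convergence of the OHCG method, even when the merit function is strongly convex. With a sign test on \(d_k^Ty_k\), Assumptions 1 and 2 and the condition \(\sum\xi_k^{1/k}=\infty\) do ensure it. This covers all polynomial and geometric tolerances, and the condition is exact in the setting of Corollary 1. A fixed positive threshold in the test removes both the series condition and the convexity assumption.

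Two limitations remain. The example of Theorem 3 is finely tuned and says nothing about typical runs, although the failure in Problem 1 occurs on an interval of starting points. We have also not decided whether the method without any test can stall for slowly decreasing tolerances, such as \(\xi_k=(k+1)^{-2}\). Remark 1 describes the only way in which this could happen under our assumptions.

## References

1. Sabi'u, J.; Muangchoo, K.; Shah, A.; Abubakar, A.B.; Aremu, K.O. An inexact optimal hybrid conjugate gradient method for solving symmetric nonlinear equations. *Symmetry* 2021, 13, 1829.
2. Li, D.; Fukushima, M. A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. *SIAM J. Numer. Anal.* 1999, 37, 152–172.
3. Dai, Y.H.; Liao, L.Z. New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* 2001, 43, 87–101.
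4. Babaie-Kafaki, S.; Ghanbari, R. The Dai–Liao nonlinear conjugate gradient method with optimal parameter choices. *Eur. J. Oper. Res.* 2014, 234, 625–630.
5. Babaie-Kafaki, S.; Ghanbari, R. An optimal extension of the Polak–Ribière–Polyak conjugate gradient method. *Numer. Funct. Anal. Optim.* 2017, 38, 1115–1124.
6. Andrei, N. Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms* 2008, 47, 143–156.
7. Li, D.H.; Wang, X.L. A modified Fletcher–Reeves-type derivative-free method for symmetric nonlinear equations. *Numer. Algebra Control Optim.* 2011, 1, 71–82.
8. Zhou, W.; Chen, X. On the convergence of a derivative-free HS type method for symmetric nonlinear equations. *Adv. Model. Optim.* 2012, 645–654.
9. Zhou, W.; Shen, D. An inexact PRP conjugate gradient method for symmetric nonlinear equations. *Numer. Funct. Anal. Optim.* 2014, 35, 370–388.
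10. Grapiglia, G.N.; Chorobura, F. Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations. *Comput. Appl. Math.* 2021, 40, 259.
11. Su, H.; Zhang, L.; Zhao, J. First-order optimization under uniform nondegeneracy: Geometry, computation, and information. arXiv:2609.06946, 2026.
12. Dai, Y.H.; Han, J.; Liu, G.; Sun, D.; Yin, H.; Yuan, Y. Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* 1999, 10, 345–358.
13. Powell, M.J.D. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*; Lecture Notes in Mathematics 1066; Springer: Berlin, 1984; pp. 122–141.
14. Diao, R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.
15. Perry, A. A modified conjugate gradient algorithm. *Oper. Res.* 1978, 26, 1073–1078.
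16. Li, D.H.; Fukushima, M. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 2001, 11, 1054–1064.
17. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press: Cambridge, 1952.
18. Hörmander, L. *The Analysis of Linear Partial Differential Operators I*; Springer: Berlin, 1983; Section 1.3.
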